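# Fair Streaming Principal Component Analysis: Separating the Costs of Fairness and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair PCA seeks a projection of large variance that avoids the directions revealing a sensitive attribute. Lee, Cho, Yun and Yun (2023) formalized this task as probably approximately fair and optimal (PAFO) learning, with tolerances $\varepsilon_{\rm f}$ for fairness and $\varepsilon_{\rm o}$ for variance. In their streaming guarantee, the cost $\mathcal C$ of locating the unfair directions multiplies each of $\varepsilon_{\rm f}^{-2}$, $\varepsilon_{\rm o}^{-2}$ and $\delta^{-2}$, where $\delta$ is the failure probability. We give an algorithm with the same memory that needs only $\tilde O(\mathcal C/\varepsilon_{\rm f}^2+k^2\mathcal W/\varepsilon_{\rm o}^2)$ samples, where $k$ is the target dimension and $\mathcal W$ is a fourth-moment bound. It requires neither bounded data nor an eigengap of the projected covariance. When that eigengap is present, the dependence on $\varepsilon_{\rm o}$ improves to $1/\varepsilon_{\rm o}$. No method that nulls the empirical mean difference exactly can reach this rate. Lower bounds show that the first guarantee is tight up to logarithmic factors, and that the second is tight for fixed $k$ and constant relative gap.

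## 1 Introduction

A low-dimensional representation can reveal a sensitive attribute even when the attribute is not one of the features. One line of work on fair PCA therefore asks that the projected groups look alike (Olfat and Aswani, 2019; Kleindessner et al., 2023). Lee et al. (2023) gave this problem a statistical formulation, PAFO-learnability. Their fair noisy power method (FNPM) estimates an *unfair subspace* and runs streaming PCA in its orthogonal complement. To our knowledge, their Theorem 1 remains the best published guarantee for this problem.

That guarantee has two kinds of weakness. The first comes from the noisy power method: cubic dependence on inverse eigengaps, explicit dimension factors, and polynomial dependence on $1/\delta$. One would expect better streaming PCA solvers (Allen-Zhu and Li, 2017; Huang et al., 2021; Gu et al., 2026) to help with these.

The second comes from the design. An error in the estimated unfair subspace causes a first-order loss of variance, so the subspace must be learned to accuracy proportional to $\varepsilon_{\rm o}$. Lee et al. interpret this as the price of fairness. Changing the PCA solver does not remove it.

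We show that this price can be avoided. The paper makes three contributions.

- We relax the estimated constraint, so that the learner can use its fairness tolerance to recover variance. We also prove that exact nulling needs $\Omega(\varepsilon_{\rm o}^{-2})$ samples on a fixed three-dimensional instance (Section 3).
- We solve the resulting nonconvex problem in one pass with *fair subspace exchange* (FSE, Section 4). Its sample complexity is a fairness term free of $\varepsilon_{\rm o}$ plus a variance term free of all fairness parameters, up to logarithms. Under the assumptions of Lee et al., it also achieves the rate $\varepsilon_{\rm f}^{-2}+\varepsilon_{\rm o}^{-1}$ (Section 5).
- We prove corresponding lower bounds for learners with unlimited memory (Section 6).

## 2 Preliminaries

**Notation.** $\mathrm{St}(d,k)$ is the set of $d\times k$ matrices with orthonormal columns. $\Pi_V$ is the orthogonal projection onto $\mathrm{col}(V)$, and $\Pi_V^\perp=I-\Pi_V$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\lambda_j(A)$ is the $j$-th largest eigenvalue. "$A\succeq cI$ on $E$" means $z^\top Az\ge c\|z\|^2$ for all $z\in E$. We write $x_R=x\,\mathbb 1[\|x\|^2\le R]$ for a truncated sample. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides a fixed power of the logarithms of $d$, $1/\delta$, the tolerances and the class parameters. Memory is counted in real numbers.

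**Setup.** The learner sees i.i.d. pairs $(a,x)$ with $a\sim\mathrm{Bernoulli}(p)$ and $x\mid a\sim\mathcal D_a$ on $\mathbb R^d$. As in Lee et al., $\mathbb Ex=0$. Put
$$\Sigma=\mathbb E[xx^\top],\qquad f=\mathbb E[x\mid a=1]-\mathbb E[x\mid a=0],\qquad S=\mathbb E[xx^\top\mid a=1]-\mathbb E[xx^\top\mid a=0].$$
Fix $k,m\ge1$ with $k+m<d$. Let $P\in\mathrm{St}(d,m)$ hold the eigenvectors of $S$ whose eigenvalues are largest in magnitude, and let $g=\Pi_P^\perp f$.

**Fair PCA.** Let $U$ be an orthonormal basis of the unfair subspace $\mathrm{col}([P\mid f])$. Write $\mathrm{val}(V)=\mathrm{tr}(V^\top\Sigma V)$. Let $V_\star$ maximize $\mathrm{val}$ over $V\in\mathrm{St}(d,k)$ subject to $\Pi_UV=0$.

**Definition 1** (Lee et al., 2023). A class of instances is *PAFO-learnable* with sample complexity $N(\varepsilon_{\rm o},\varepsilon_{\rm f},\delta)$ if one learner achieves the following for every instance and all $\varepsilon_{\rm o},\varepsilon_{\rm f},\delta\in(0,1)$. From $N$ samples, with probability at least $1-\delta$, it outputs $V\in\mathrm{St}(d,k)$ such that
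$$\mathrm{val}(V)\ge\mathrm{val}(V_\star)-\varepsilon_{\rm o},\qquad\|\Pi_UV\|\le\varepsilon_{\rm f}.$$
The streaming version allows one pass and $O(dk)$ memory.

Both FNPM and FSE use $O(d(k+m))$ memory, so both meet the streaming requirement when $m=O(k)$.

## 3 An Alternative to Exact Nulling

### 3.1 A Relaxed Formulation

Suppose $\|\Pi_{\hat U}-\Pi_U\|\le\eta$. Then $V_\star$ may violate $\Pi_{\hat U}V=0$, but it satisfies $\|\Pi_{\hat U}V\|\le\eta$. Conversely, every $V$ satisfying the latter constraint has $\|\Pi_UV\|\le2\eta$. The relaxed problem thus loses no variance, and $\eta$ can be chosen from $\varepsilon_{\rm f}$ alone.

Widening an empirical constraint in this way is familiar in fair classification (Woodworth et al., 2017; Donini et al., 2018). The difficulty here is algorithmic, because the relaxed problem is no longer an eigenproblem. We treat a more general version. For a known matrix $M\succeq0$, define
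$$\mathrm{load}(V)=\|V^\top MV\|.$$
Our goal is to compete with any subspace of load at most $1$ while returning one of polylogarithmic load. Taking $M=\Pi_{\hat U}/\eta^2$ encodes fairness. A second term in $M$ will confine the search to a neighborhood of $V_\star$, which gives the faster rate.

### 3.2 Comparison to Exact Nulling

The output of FNPM is orthogonal to the empirical mean difference. This fact alone limits its rate.

**Proposition 1.** *There is an instance with $d=3$ and $k=m=1$, satisfying the assumptions of Lee et al., and constants $c,n_0>0$ with the following property. Let $\hat f$ be the empirical mean difference of $n\ge n_0$ samples. With probability at least $1/3$, every unit vector $v\perp\hat f$ has $\mathrm{val}(v)\le\mathrm{val}(V_\star)-c/\sqrt n$.*

The proof is in Appendix C. The obstruction applies even to a learner that knows $\Sigma$.

## 4 Algorithmic Viewpoint: Fair Subspace Exchange

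FSE runs Algorithm 1 to obtain $\hat U$, builds $M$ from it, and then runs Algorithm 3. Every estimation step uses fresh samples. "Oja" refers to the iteration $W_t=\mathrm{QR}((I+\gamma_tA_t)W_{t-1})$ from a standard Gaussian matrix $W_0$ (Oja, 1982). The class parameters $g_{\min}$ and $\Lambda$ are introduced in Section 5. Truncation levels and sample sizes are set in Appendix B.

### 4.1 Estimating the Unfair Subspace

Oja's iteration orders eigenvalues by signed value, whereas $P$ is defined by magnitude. We therefore apply it to $\mathrm{diag}(S,-S)$, a form of the standard Hermitian dilation.

> **Algorithm 1: EstimateUnfair**
> 1. Form pairs $(x,x')$ by waiting for a sample of group 1 and then for one of group 0.
> 2. Run rank-$m$ Oja on $\mathrm{diag}(1,-1)\otimes(x_Rx_R^\top-x'_Rx_R'^\top)$. Let $W^{(1)},W^{(2)}\in\mathbb R^{d\times m}$ be the two halves of the output. Let $\hat P$ hold the top $m$ left singular vectors of $[W^{(1)}\mid W^{(2)}]$.
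> 3. Estimate $f$ by a difference $\hat f$ of truncated averages, and set $\hat g=\Pi_{\hat P}^\perp\hat f$.
> 4. Return $\hat U=[\hat P\mid\hat g/\|\hat g\|]$ if $\|\hat g\|\ge g_{\min}/2$, and $\hat U=\hat P$ otherwise.

The threshold replaces FNPM's exact test $\hat g=0$, since noise can make $\hat g$ nonzero when $g=0$.

### 4.2 Exchanging Directions

Let $V$ be the current solution and $\Pi=\Pi_V$. An *exchange* takes orthonormal vectors $v_i\in\mathrm{col}(V)$ and orthonormal vectors $w_i\perp\mathrm{col}(V)$, and replaces each $v_i$ by
$$y_i(\theta)=\cos\theta\,v_i+\sin\theta\,w_i .$$
For a common angle $\theta\in(0,\pi/2]$, the effect of an exchange is described by quadratic forms in $z_i=v_i+w_i$. Given a price $\omega>0$ on load, define
$$T=\cos\theta\,\Pi+\sin\theta\,\Pi^\perp,\quad J=\Pi-\Pi^\perp,\quad H=T\Sigma T-\Pi\Sigma\Pi,\quad Q=H-\omega TMT.$$
Then $y_i(\theta)=Tz_i$, and pair $i$ gains variance $z_i^\top Hz_i$. The requirement $\|v_i\|=\|w_i\|$ reads $z_i^\top Jz_i=0$. Algorithm 2 enforces it by bisection on a multiplier $\xi$. Below, $\beta$ is an upper bound on $\|M\|$ and $B$ is the load budget.

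> **Algorithm 2: Search$(V;\theta,j,\omega)$**
> 1. Set $\xi_\pm=\pm\bar\xi$, where $\bar\xi=\Lambda+(\beta+2)\omega$. Pick $j$-dimensional subspaces $E_+\subseteq\mathrm{col}(V)$ and $E_-\subseteq\mathrm{col}(V)^\perp$.
> 2. While $\xi_+-\xi_->\omega/4$, let $\xi$ be the midpoint. Use Oja to find a $j$-dimensional subspace on which $Q+\xi J\succeq(\lambda_j(Q+\xi J)-\omega/4)I$. Diagonalize the form $J$ on this subspace. If at least $j/2$ eigenvalues are nonnegative, set $\xi_+=\xi$ and let $E_+$ be their eigenspace. Otherwise set $\xi_-=\xi$ and let $E_-$ be the negative eigenspace.
> 3. Estimate $\Sigma$ on $\Pi(E_++E_-)+\Pi^\perp(E_++E_-)$ to spectral error $\omega/(8\sin\theta)$. This gives $\hat\Sigma$ and a form $\hat Q$ on $E_++E_-$. **Fail** unless $\Psi=\hat Q+\xi_+J-\omega I$ is positive semidefinite on both $E_+$ and $E_-$.
> 4. For $i=1,\dots,\lceil j/6\rceil$, choose nonzero $a_\pm\in E_\pm$ orthogonal to $z_l$, $Jz_l$ and $TMTz_l$ for all $l<i$. If either vector satisfies $a^\top Ja=0$, take it as $z_i$. Otherwise choose signs so that $a_+^\top\Psi a_-\ge0$, and let $z_i$ be a zero of $z^\top Jz$ on the segment $[a_-,a_+]$. Rescale to $\|z_i\|^2=2$, and set $v_i=\Pi z_i$ and $w_i=\Pi^\perp z_i$.
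> 5. Choose the power of two $t\ge2$ for which $\mathcal I=\{i:t\le2+z_i^\top TMTz_i<2t\}$ is largest. If $t\le B$, set $\theta'=\theta$. Otherwise take $\theta'\in[-\theta,\theta]$ with $\sin^2\theta'=(B/t)\sin^2\theta$ and $\theta'\sum_{i\in\mathcal I}v_i^\top\hat\Sigma w_i\ge0$.
> 6. Replace $v_i$ by $y_i(\theta')$ for $i\in\mathcal I$. Return the new subspace and the *charge* $c=\min(t,B)$.

The outer loop uses the following constants. Take an integer $\ell$ and set
$$\ell\ge\log_2\big(16k(2+\beta)(2+\Lambda/\varepsilon_{\rm o})\big),\qquad B=2^{36}\ell^8,\qquad h=\frac1{3\sqrt B},\tag{1}$$
$$\Theta=\Big\{\tfrac\pi2(1+h)^{-i}:0\le i\le\lceil6\sqrt B\,\ell\rceil\Big\},\qquad\Gamma=1536\,|\Theta|\,\ell^2 .$$
Given a radius $s\in(0,1]$, a *guess* is a triple $(\theta,j,\omega)$ in which

- $\theta\in\Theta$ and $\sin\theta\le2s$;
- $j\le\min(k,d-k)$ is a power of two;
- $\omega\in2^{\mathbb Z}\cap[\varepsilon_{\rm o}/(k\Gamma),\Lambda]$.

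> **Algorithm 3: Exchange$(M,V_0,s)$**
> 1. Set $V=V_0$ and $\chi=0$.
> 2. While $1+12\chi\le B$, run Search on the guesses in decreasing order of $j\omega$. At the first success, adopt its subspace as $V$, add its charge to $\chi$, and begin the next round. If all guesses fail, stop.
> 3. Return $V$.

Each round keeps part of $V$ and inserts directions of controlled load, so load grows additively. The shortfall in variance decays exponentially in the total charge. A polylogarithmic budget is therefore enough.

## 5 FSE is a PAFO-Learning Algorithm

All proofs for this section are in Appendix B. The learner knows the constants in the following assumptions.

**Assumption 1.** For $a\in\{0,1\}$,
$$\|\mathbb E[xx^\top\mid a]\|\le\Lambda,\qquad\big\|\mathbb E[\|x\|^2xx^\top\mid a]\big\|\le\mathcal W,\qquad\mathrm{tr}\,\mathrm{Cov}(x\mid a)\le\sigma^2 .$$
Also $p\in[p_{\min},1-p_{\min}]$, $\|f\|\le f_{\max}$, and $\|g\|\in\{0\}\cup[g_{\min},f_{\max}]$, where $0<g_{\min}\le f_{\max}$.

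**Assumption 2.** The singular values $\nu_1\ge\dots\ge\nu_d$ of $S$ satisfy $\nu_m-\nu_{m+1}\ge\Delta_\nu>0$.

**Assumption 3** (used only for the fast rate). The eigenvalues $\kappa_1\ge\dots\ge\kappa_d$ of $\Pi_U^\perp\Sigma\Pi_U^\perp$ satisfy $\kappa_k-\kappa_{k+1}\ge\Delta_\kappa>0$.

The assumptions of Lee et al. imply all three. In their notation, one may take $\Lambda=V$, $\mathcal W=\mathcal V+V^2$, and $\sigma$ equal to twice their sub-Gaussian parameter. Define
$$\mathcal C=\frac1{p_{\min}\,g_{\min}^2}\left(\frac{\mathcal Wf_{\max}^2}{\Delta_\nu^2}+\sigma^2\right).$$

We begin with a supporting result on Oja's iteration. We need it for indefinite updates, at arbitrary rank, without a gap and with high probability. The analyses cited in Section 7 do not cover this combination, so we include a proof.

**Lemma 1.** *Let $A_1,A_2,\dots$ be i.i.d. symmetric $D\times D$ matrices with mean $A$, $\|A_t\|\le b$ and $\|\mathbb E(A_t-A)^2\|\le v$. Fix $j\le D$, $\epsilon>0$ and $\zeta,\delta\in(0,1)$. For a large absolute constant $C_0$, put*
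$$r=1+\frac v{\epsilon^2\zeta^2}+\frac b{\epsilon\zeta},\qquad L=C_0\log\frac{2Dr}{\zeta\delta},\qquad n=\lceil L^4r\rceil .$$
*Run rank-$j$ Oja for $n$ steps with $\gamma_t=\gamma(n+1-t)/n$, where $\gamma$ is fixed by $\sum_t\gamma_t=L/\epsilon$. With probability at least $1-\delta$:*

*(a) $W_n^\top AW_n\succeq(\lambda_j(A)-2\epsilon)I$;*

*(b) if $\lambda_j(A)-\lambda_{j+1}(A)\ge\epsilon$ or $j=D$, then $\Pi_{W_n}$ is within $\zeta$ of the top-$j$ eigenprojection of $A$.*

This yields the guarantee for the first stage.

**Lemma 2.** *Under Assumptions 1 and 2, for $\eta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 uses $\tilde O(\mathcal C/\eta^2)$ samples and achieves $\|\Pi_{\hat U}-\Pi_U\|\le\eta$.*

The next three lemmas concern the second stage. They use only Assumption 1, and $V_\star$ may be any fixed element of $\mathrm{St}(d,k)$ with $\mathrm{load}(V_\star)\le1$. Call a guess *good* if $\lambda_j(Q+\xi J)\ge2\omega$ for every real $\xi$.

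**Lemma 3.** *Suppose $\mathrm{load}(V)\le B$, $\|\Pi_V-\Pi_{V_\star}\|\le s$ and $G:=\mathrm{val}(V_\star)-\mathrm{val}(V)>\varepsilon_{\rm o}$. Then some good guess has $j\omega\ge G/(128|\Theta|\ell)$.*

**Lemma 4.** *Suppose $\mathrm{load}(V)\le B$, and fix any guess. With probability at least $1-\delta$, the following hold. Search uses $\tilde O(1+\mathcal W\sin^2\theta/\omega^2)$ samples. It succeeds if the guess is good. Whenever it succeeds, its output $(V',c)$ satisfies $2\le c\le B$ and*
$$\mathrm{load}(V')\le\mathrm{load}(V)+12c,\qquad\mathrm{val}(V')\ge\mathrm{val}(V)+\frac{c\,j\omega}{12\ell}.$$

**Lemma 5.** *Suppose $\mathrm{load}(V_0)\le1$, and that $\|\Pi_V-\Pi_{V_\star}\|\le s$ for every $V\in\mathrm{St}(d,k)$ of load at most $B$. With probability at least $1-\delta$, Algorithm 3 uses $\tilde O(1+k^2s^2\mathcal W/\varepsilon_{\rm o}^2)$ samples and returns $V$ with*
$$\mathrm{load}(V)\le13B,\qquad\mathrm{val}(V)\ge\mathrm{val}(V_\star)-\varepsilon_{\rm o}.$$

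Together, the two stages give the main result.

**Theorem 1.** *Under Assumptions 1 and 2, FSE is a one-pass PAFO-learner with $O(d(k+m))$ memory and sample complexity*
$$N=\tilde O\left(\frac{\mathcal C}{\varepsilon_{\rm f}^2}+\frac{k^2\mathcal W}{\varepsilon_{\rm o}^2}\right).\tag{2}$$
*If Assumption 3 also holds, then*
$$N=\tilde O\left(\frac{\mathcal C}{\varepsilon_{\rm f}^2}+\min\left\{\frac{k^2\mathcal W}{\varepsilon_{\rm o}^2},\ \frac{k\Lambda\sqrt{\mathcal C\mathcal W}}{\Delta_\kappa\,\varepsilon_{\rm o}}\right\}\right).\tag{3}$$
*The number of matrix operations is polynomial in $d$, $\log(1/\delta)$, the inverse tolerances, and the class parameters and their inverses.*

To compare, consider the assumptions of Lee et al. with $g\ne0$ and $\mathcal V\gtrsim V^2$. Their first-stage term $N_1$ alone is at least of order
$$\mathcal C\left(\frac1{\varepsilon_{\rm f}^2}+\frac{k^2\Lambda^4}{\Delta_\kappa^2\varepsilon_{\rm o}^2}+\frac{dk\Lambda^2}{\Delta_\kappa^2\delta^2}\right).$$
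Since $\mathcal W\le\mathcal C\Lambda^2$ and $\Delta_\kappa\le\Lambda$, bound (2) is then never worse, up to logarithms. It improves on theirs in three ways:

- The coefficient of $\varepsilon_{\rm o}^{-2}$ no longer involves $p_{\min}$, $g_{\min}$ or $\Delta_\nu$. A rare group makes fairness expensive, but it does not make accuracy in variance expensive.
- The gap $\Delta_\kappa$ and the boundedness of the data are not needed.
- The term in $dk/\delta^2$ disappears.

Bound (3) also halves the exponent of $1/\varepsilon_{\rm o}$ on their own class. By Proposition 1, this cannot be achieved by putting a better PCA solver inside FNPM.

## 6 Statistical Viewpoint: Lower Bounds

We fix the scale of the data by taking $\Lambda$ constant.

**Theorem 2.** *There are absolute constants $c,C_1>0$ such that the following holds. Let $m\le k$, $d\ge2k+m+1$, $\Lambda=5$, $\sigma^2=20k$, $\mathcal W\ge C_1k$, $\Delta_\nu\le1$, $p_{\min}\le1/2$ and $4g_{\min}\le f_{\max}\le1/2$. Let $\varepsilon_{\rm o},\varepsilon_{\rm f}\le c$ and $\delta\le1/4$. Every PAFO-learner for the class defined by Assumptions 1 and 2 needs*
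$$N\ge c\left(\frac{\mathcal C}{\varepsilon_{\rm f}^2}+\frac{k^2\mathcal W}{\varepsilon_{\rm o}^2}\right).$$
*For the subclass that also satisfies Assumption 3 with $\Delta_\kappa=1/2$, every PAFO-learner needs*
$$N\ge c\left(\frac{\mathcal C}{\varepsilon_{\rm f}^2}+\frac1k\min\left\{\frac{\mathcal W}{\varepsilon_{\rm o}^2},\frac{\sqrt{\mathcal C\mathcal W}}{\varepsilon_{\rm o}}\right\}\right).$$

The proof is in Appendix C. Throughout this range, (2) is the minimax sample complexity up to logarithms, even without a memory limit. The same holds for (3) when $k$ is fixed. In particular, the factor $p_{\min}^{-1/2}$ in the fast rate is necessary.

## 7 Other Related Works

**Fair PCA.** The nulling formulation of Lee et al. (2023) builds on Ravfogel et al. (2020). Another line of work balances reconstruction losses across groups (Samadi et al., 2018), and Xu, Yang and Wood (2026) develop its statistical theory. That criterion involves no unfair subspace. For ordinary offline PCA, slow and fast rates for the excess risk are studied by Reiß and Wahl (2020).

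**Streaming PCA.** FNPM rests on Hardt and Price (2014). Near-optimal analyses of Oja's iteration under a gap include Jain et al. (2016), Huang et al. (2021) and Xu and Li (2026). Without a gap, Allen-Zhu and Li (2017) treat rank-one updates, and Gu et al. (2026) treat general updates for a single eigenvector. The proof of Lemma 1 tracks the tangent matrix, as Allen-Zhu and Li and Huang et al. do, and controls it by Freedman's inequality, as Xu and Li do.

**Quadratic optimization and greedy methods.** The choice of $z_i$ in Algorithm 2 adapts the two-dimensional argument behind the S-lemma (see Sturm and Zhang, 2003). Repeated optimization in small subspaces also underlies sequential subspace methods (Hager, 2001; Chen et al., 2024). Measuring gain per unit charge follows the greedy analysis of budgeted coverage (Khuller et al., 1999).

## 8 Conclusion

In PAFO-learning, it suffices to pay for fairness and for variance separately. With an eigengap, the dependence on the variance tolerance falls to $1/\varepsilon_{\rm o}$. Both gains come from optimizing within the fairness tolerance, and the exchange method does this with no more memory than FNPM.

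# Appendix

## A Limitations and Future Directions

**Constants.** The constants and logarithmic powers in FSE are large. We make no claim about its practical performance.

**Tightness.** The sharp dependence of (3) on $k$ and $\Lambda/\Delta_\kappa$ is left open. Theorem 2 covers only the stated parameter range, and its instances are unbounded.

**Nearly deterministic data.** Where the first-stage bound of Lee et al. has $\mathcal V$, ours has $\mathcal V+V^2$. When $\mathcal V\ll V^2$, their coefficient of $\varepsilon_{\rm f}^{-2}$ can therefore be smaller.

## B Proofs of Lemmas 1–5 and Theorem 1

Auxiliary notation is local to each subsection.

### B.1 Concentration and Perturbation Tools

**Matrix Freedman inequality** (Tropp, 2011, Corollary 1.3). Let $X_1,\dots,X_n$ be $d_1\times d_2$ martingale differences with $\|X_t\|\le b$. Suppose the conditional expectations of $X_tX_t^\top$ and $X_t^\top X_t$ have norm at most $v$. Then, with probability at least $1-(d_1+d_2)e^{-L}$,
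$$\Big\|\sum_tX_t\Big\|\le C(\sqrt{nvL}+bL).$$

**Davis–Kahan theorem** (Davis and Kahan, 1970, with Weyl's inequality). Let $A,A'$ be symmetric, with $\lambda_j(A)-\lambda_{j+1}(A)\ge\Delta$ and $\|A-A'\|\le\Delta/4$. Then the $j$-th gap of $A'$ is at least $\Delta/2$, and the top-$j$ eigenprojections differ by at most $2\|A-A'\|/\Delta$.

**Truncation.** Since $\mathbb 1[\|x\|^2>R]\le\|x\|^2/R$, within each group and overall,
$$0\preceq\mathbb E[xx^\top-x_Rx_R^\top]\preceq(\mathcal W/R)I.\tag{4}$$
Combining truncation with Freedman's inequality gives two estimators, each correct with probability $1-\delta$.

- **(E1)** The compression of $\Sigma$ to a fixed subspace can be estimated to spectral error $e$ from $\tilde O(1+\mathcal W/e^2)$ samples. Average the compressions of $x_Rx_R^\top$ with $R=2\mathcal W/e$.
- **(E2)** A group mean can be estimated to error $e$ from $\tilde O(1+u/e^2)$ samples of that group, where $u=\sigma^2+f_{\max}^2$. Indeed, $\mathbb Ex=0$ makes the group mean $(a-p)f$, so $\mathbb E[\|x\|^2\mid a]\le u$. Averaging $x_R$ with $\sqrt R=2u/e$ has bias at most $u/\sqrt R=e/2$.

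### B.2 Proof of Lemma 1: Oja's Iteration

Write $\lambda_l=\lambda_l(A)$ and $\Phi_t=(I+\gamma_tA_t)\cdots(I+\gamma_1A_1)$, so that $\mathrm{col}(W_n)=\mathrm{col}(\Phi_nW_0)$. Let $\pi(\lambda)=\prod_{t\le n}(1+\gamma_t\lambda)$. The parameters satisfy
$$\rho:=\gamma\sqrt{nvL}+\gamma bL\le4\zeta/\sqrt L .$$
For large $C_0$, the quantities $\rho/\zeta$, $\gamma b$ and $nDe^{-L}/\delta$ are smaller than any prescribed constant.

**Step 1: recursions.** Fix $i<D$. In an eigenbasis write $A=\mathrm{diag}(A^+,A^-)$, where $A^+$ holds the top $i$ eigenvalues. Let $\bar A_t=I+\gamma_tA$, with blocks $\bar A_t^\pm$. Then
$$I+\gamma_tA_t=(I+\gamma_tZ_t)\bar A_t,\qquad Z_t=(A_t-A)\bar A_t^{-1}.$$
Here $\mathbb EZ_t=0$ and $\|Z_t\|\le4b$, and both $\mathbb EZ_tZ_t^\top$ and $\mathbb EZ_t^\top Z_t$ have norm at most $4v$.

Define $K_t,F_t$ by $\Phi_t\binom I0=\binom I{K_t}F_t$, and let $N_t=(-K_t\ \ I)$. Suppose $\|K_{t-1}\|\le1$. Then $\bar K=\bar A_t^-K_{t-1}(\bar A_t^+)^{-1}$ also has norm at most $1$. Put
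$$Y=(-\bar K\ \ I)Z_t\tbinom I{\bar K},\qquad Y'=(I\ \ 0)Z_t\tbinom I{\bar K},\qquad O=(I+\gamma_tY')^{-1}.$$
We have $\|O\|\le2$. Block multiplication gives
$$\begin{aligned}K_t&=\bar K+\gamma_tX_t,&X_t&=Y-\gamma_tYOY',\\F_t^{-1}&=F_{t-1}^{-1}(\bar A_t^+)^{-1}(I+\gamma_tX'_t),&X'_t&=-Y'+\gamma_tY'OY',\\N_t\Phi_t&=(I+\gamma_tX''_t)\bar A_t^-N_{t-1}\Phi_{t-1},\quad&X''_t&=(-\bar K\ \ I)Z_t\tbinom0I-\gamma_tYO(I\ \ 0)Z_t\tbinom0I.\end{aligned}$$
For the last line, $N_t(I+\gamma_tA_t)$ annihilates $\binom I{K_{t-1}}$. It is therefore a left multiple of $N_{t-1}$, and the multiplier is found by applying it to $\binom0I$.

Each $X\in\{X_t,X_t',X_t''\}$ has the form $Y_1\pm\gamma_tY_2OY_3$, where each $Y_l$ is $Z_t$ multiplied on both sides by predictable matrices of norm at most $\sqrt2$. Conditionally on the past,
$$\|X\|\le Cb,\qquad\|\mathbb EXX^\top\|,\ \|\mathbb EX^\top X\|\le Cv,\qquad\|\mathbb EX\|\le C\gamma v.\tag{5}$$
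The last bound follows from $|u^\top Y_2OY_3w|\le2\|Y_2^\top u\|\|Y_3w\|$ and Cauchy–Schwarz.

After the first time that $\|K_t\|>1$, continue the three recursions with $X=0$. Then (5) holds at all times.

**Step 2: the matrix $K_t$ stays small.** Unrolling gives $K_t=\sum_{s\le t}\gamma_sG^-_{s,t}X_sG^+_{s,t}$, with deterministic contractions
$$G^-_{s,t}=\prod_{s<u\le t}\frac{\bar A_u^-}{1+\gamma_u\lambda_i},\qquad G^+_{s,t}=\prod_{s<u\le t}(1+\gamma_u\lambda_i)(\bar A_u^+)^{-1}.$$
Apply Freedman's inequality to the centered terms, and (5) to the conditional means. With probability $1-\delta/20$, for all $t\le n$,
$$\|K_t\|\le C(\rho+\gamma^2nv)\le C\rho<1.$$
On this event the recursions are never modified.

We also need a weighted bound. Let $\Upsilon=(\lambda_iI-A^-)^{1/2}$ and $\tau_s=\sum_{u\ge s}\gamma_u\ge n\gamma_s^2/(2\gamma)$. Then
$$\gamma_s\|\Upsilon G^-_{s,n}\|\le2\gamma_s\max_{y\ge0}\sqrt y\,e^{-y\tau_s/2}\le\frac{2\gamma_s}{\sqrt{\tau_s}}\le3\sqrt{\gamma/n}\le3\gamma\sqrt\epsilon,$$
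where the last step uses $\gamma n\ge L/\epsilon$. The same argument gives $\|\Upsilon K_n\|\le C\rho\sqrt\epsilon$ with probability $1-\delta/20$.

**Step 3: growth.** By (5), each factor $I+\gamma_tX$ increases a conditional expected squared Frobenius norm by a factor of at most $1+C\gamma^2v$. Since $\gamma^2nv\le1$, Markov's inequality gives, with probability $1-\delta/10$,
$$\|F_n^{-1}\|\le C\sqrt{D/\delta}\,/\,\pi(\lambda_i),\qquad\|N_n\Phi_n\|\le C\sqrt{D/\delta}\;\pi(\lambda_{i+1}).$$

**Step 4: conclusion.** Let $i=\#\{l:\lambda_l>\lambda_j-\epsilon\}$, so $i\ge j$. If $i=D$, both claims are immediate. Otherwise apply Steps 1–3 at the splits $j$ and $i$. The split $j$ bounds the $j$-th singular value:
$$\sigma_j(\Phi_n)\ge\pi(\lambda_j)/(C\sqrt{D/\delta}).$$
From now on, $K_n$, $N_n$ and $\Upsilon$ refer to the split $i$.

The coordinates of $W_0$ along the top $j$ right singular vectors of $\Phi_n$ form a $j\times j$ standard Gaussian matrix. Its least singular value is at least $j^{-1/2}$ times the smallest distance of a column from the span of the others. Each such distance is distributed as $|\mathcal N(0,1)|$. So, with probability $1-\delta/5$,
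$$\sigma_{\min}(\Phi_nW_0)\ge\sigma_j(\Phi_n)\,\delta/(CD^{3/2}),\qquad\|W_0\|\le CD/\sqrt\delta .$$
Since $\pi(\lambda_{i+1})/\pi(\lambda_j)\le e^{-L/2}$, for large $C_0$ we obtain
$$\|N_nW_n\|\le\frac{\|N_n\Phi_n\|\,\|W_0\|}{\sigma_{\min}(\Phi_nW_0)}\le C(D/\delta)^4e^{-L/2}\le\frac{\zeta}{4\sqrt r}.$$

A unit vector $w=(w_+,w_-)\in\mathrm{col}(W_n)$ satisfies $w_-=K_nw_++N_nw$. As $\|\Upsilon\|^2\le2b\le2r\epsilon$, we get $\|w_-\|\le\zeta$ and $\|\Upsilon w_-\|\le\sqrt\epsilon$. Hence
$$w^\top Aw\ge\lambda_i-\|\Upsilon w_-\|^2\ge\lambda_j-2\epsilon,$$
which is (a). Under the gap condition $i=j$, and $\|w_-\|\le\zeta$ gives (b). ∎

### B.3 Proof of Lemma 2: The Unfair Subspace

The pairs are i.i.d. with law $\mathcal D_1\otimes\mathcal D_0$. By a Chernoff bound, $n$ pairs require $O((n+\log(1/\delta))/p_{\min})$ samples with high probability. Note also that $\Delta_\nu\le\|S\|\le\min(\Lambda,\sqrt{\mathcal W})$.

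Set $\zeta=\eta g_{\min}/(64f_{\max})$ and $R=\mathcal W/(\Delta_\nu\zeta)$. The matrix $\mathrm{diag}(S,-S)$ has $m$-th eigengap at least $\Delta_\nu$. Its top-$m$ eigenprojection is block diagonal, and its two blocks sum to $\Pi_P$. By (4), the mean of the Oja updates is within $\Delta_\nu\zeta$ of this matrix.

Apply Davis–Kahan, and then Lemma 1(b) with $\epsilon=\Delta_\nu/2$, $b=R$ and $v=2\mathcal W$. After $\tilde O(\mathcal W/(\Delta_\nu\zeta)^2)$ pairs, the eigenprojection is recovered within $3\zeta$. Thus $W^{(1)}W^{(1)\top}+W^{(2)}W^{(2)\top}$ is within $6\zeta$ of $\Pi_P$. By Weyl's inequality it is also within $6\zeta$ of $\Pi_{\hat P}$. Therefore $\|\Pi_{\hat P}-\Pi_P\|\le12\zeta$.

Use (E2) to obtain $\|\hat f-f\|\le\eta g_{\min}/16$. Then
$$\|\hat g-g\|\le12\zeta f_{\max}+\eta g_{\min}/16=\eta g_{\min}/4 .$$
So the threshold correctly decides whether $g=0$. If $g\ne0$, the projections onto $g$ and $\hat g$ differ by at most $\|\hat g-g\|/\|g\|\le\eta/4$. In both cases $\|\Pi_{\hat U}-\Pi_U\|\le12\zeta+\eta/4\le\eta$. Since $\mathcal W\ge\Delta_\nu^2$, the total cost is $\tilde O(\mathcal C/\eta^2)$. ∎

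### B.4 Proof of Lemma 3: A Good Guess Exists

For orthonormal $v,w$, let $y(\theta)=\cos\theta\,v+\sin\theta\,w$ and $\phi(\theta)=y(\theta)^\top\Sigma y(\theta)-v^\top\Sigma v$. We use two identities:
$$\frac{\phi(\theta)}{\sin^2\theta}=2(v^\top\Sigma w)\cot\theta+w^\top\Sigma w-v^\top\Sigma v,\tag{6}$$
$$y(\theta')=\frac{\sin\theta'}{\sin\theta}\,y(\theta)+\frac{\sin(\theta-\theta')}{\sin\theta}\,v.\tag{7}$$
The nonzero eigenvalues of $y(\theta)y(\theta)^\top-vv^\top$ are $\pm\sin\theta$, so $|\phi(\theta)|\le\Lambda|\sin\theta|$.

Take principal vectors of $V$ and $V_\star$. The nonzero principal angles $\theta_i\in(0,\pi/2]$ give orthonormal $v_i\in\mathrm{col}(V)$ and orthonormal $w_i\perp\mathrm{col}(V)$ such that
$$y_i(\theta_i)\in\mathrm{col}(V_\star),\qquad\sin\theta_i\le s,\qquad G=\sum_i\phi_i(\theta_i).$$

**Rounding the angles.** We have $\min\Theta\le\frac\pi2e^{-\ell}\le\varepsilon_{\rm o}/(2k\Lambda)$. Discard the pairs with $\theta_i<\min\Theta$ and those with nonpositive gain. The rest have total gain at least $G/2$.

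The ratio (6) is monotone in $\theta$. So each remaining $\theta_i$ can be moved to one of its neighboring grid points without decreasing that ratio. Its sine changes by a factor of at most $1+h\le2$, so the pair keeps at least a quarter of its gain. Consequently, for some $\theta\in\Theta$ with $\sin\theta\le2s$, the set $\mathcal I$ of pairs moved to $\theta$ satisfies
$$\sum_{i\in\mathcal I}\phi_i(\theta)\ge\frac G{8|\Theta|}.$$

**Load after rounding.** Let $Y$ have columns $y_i(\theta)$ for $i\in\mathcal I$. By (7), each column is a combination of $y_i(\theta_i)$ and $v_i$. Since $|\theta-\theta_i|\le h\theta_i\le2h\sin\theta_i$, the two coefficients have magnitudes at most $1+h$ and $2h$. Therefore
$$\|M^{1/2}Y\|\le(1+h)\sqrt{\mathrm{load}(V_\star)}+2h\sqrt{\mathrm{load}(V)}\le2 .$$

**Choosing $j$ and $\omega$.** Let $E$ have the orthonormal basis $(v_i+w_i)/\sqrt2$, $i\in\mathcal I$. On $E$, the form $J$ vanishes, $TMT\preceq2I$, and $H$ has trace at least $G/(16|\Theta|)$.

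Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $H$ on $E$. Grouping the indices into at most $\ell$ dyadic blocks gives a power of two $j\le|\mathcal I|\le\min(k,d-k)$ with $jq_j\ge G/(16|\Theta|\ell)$. Choose $\omega\in2^{\mathbb Z}\cap(q_j/8,q_j/4]$. Then $j\omega\ge G/(128|\Theta|\ell)$ and $\varepsilon_{\rm o}/(k\Gamma)\le\omega\le\|H\|\le\Lambda$, so $(\theta,j,\omega)$ is a guess.

On the top-$j$ eigenspace of $H$ within $E$, we have $Q+\xi J\succeq(4\omega-2\omega)I$ for every $\xi$. By the Courant–Fischer theorem, the guess is good. ∎

### B.5 Proof of Lemma 4: Finding an Exchange

**Implementing step 2.** Let $\varsigma=\sin\theta$, so $\|T-\Pi\|\le\varsigma$. Define
$$\mathcal H(X)=TXT-\Pi X\Pi=(T-\Pi)XT+\Pi X(T-\Pi).$$
Then $\|\mathcal H(X)\|\le2\varsigma\|X\|$. For a unit vector $u$,
$$\|\mathcal H(xx^\top)u\|\le\|x\|\big(\varsigma|x^\top Tu|+|x^\top(T-\Pi)u|\big),$$
which gives $\|\mathbb E\,\mathcal H(x_Rx_R^\top)^2\|\le4\varsigma^2\mathcal W$.

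The known part $F=\xi J-\omega TMT$ of $Q+\xi J$ may be large. It satisfies $\|F\|\le q\omega$, where $q=2\bar\xi/\omega\ge1$. To avoid paying for this in samples, most Oja steps read no data. With independent $\iota_t\sim\mathrm{Bernoulli}(1/q)$, use
$$A_t=F+q\,\iota_t\,\mathcal H(x_Rx_R^\top),\qquad R=32\varsigma\mathcal W/\omega,$$
and read a fresh $x$ only when $\iota_t=1$. By (4), $\|\mathbb EA_t-(Q+\xi J)\|\le\omega/16$.

Apply Lemma 1(a) with
$$\epsilon=\omega/16,\qquad\zeta=1/2,\qquad b=q(\omega+64\varsigma^2\mathcal W/\omega),\qquad v=4q\varsigma^2\mathcal W.$$
The total error is at most $2\epsilon+2\omega/16=\omega/4$, as required. There are $q\cdot\tilde O(1+\varsigma^2\mathcal W/\omega^2)$ steps. By a Chernoff bound, they read $\tilde O(1+\varsigma^2\mathcal W/\omega^2)$ samples.

The bisection makes $O(\log q)$ such calls, and step 3 has the same cost as one call by (E1). Assume from now on that all these estimates are correct. In particular, $\|\hat Q-Q\|\le\omega/4$ on $E_++E_-$.

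**A good guess succeeds.** For any guess, $\dim E_\pm\ge j/2$ and $\pm J\succeq0$ on $E_\pm$ throughout. For a good guess we also have $Q+\xi_\pm J\succeq\frac74\omega I$ on $E_\pm$. This holds initially because $\|Q\|\le\Lambda+\beta\omega$, and step 2 preserves it. Replacing $\xi_-$ by $\xi_+$ and $Q$ by $\hat Q$ costs at most $\omega/2$. So the test in step 3 passes.

**Step 4 produces an exchange.** Suppose the test passes, whether or not the guess is good. The vectors $a_\pm$ exist because $3(i-1)<j/2$.

If neither satisfies $a^\top Ja=0$, then $J$ has opposite strict signs on them. They are thus linearly independent, and the segment contains a nonzero $z$ with $z^\top Jz=0$. The choice of signs gives $z^\top\Psi z\ge0$ along the segment.

The resulting vectors satisfy $z_i^\top z_l=2\delta_{il}$ and $z_i^\top Jz_l=0$. Adding and subtracting these relations shows that $(v_i)$ and $(w_i)$ are orthonormal. The vectors $y_i=Tz_i$ satisfy $y_i^\top My_l=0$ for $i\ne l$. Writing $\hat\phi_i$ for the gain computed with $\hat\Sigma$, the inequality $z_i^\top\Psi z_i\ge0$ becomes
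$$\hat\phi_i(\theta)\ge\omega\,(2+y_i^\top My_i).$$

**Gain.** Step 5 has at most $\ell$ nonempty classes. So $|\mathcal I|\ge j/(6\ell)$ and $\sum_{\mathcal I}\hat\phi_i(\theta)\ge|\mathcal I|\omega t$. If $t>B$, then $|\cot\theta'|\ge\cot\theta$. Summing (6) for $\hat\Sigma$ and using the sign of $\theta'$ gives, in both cases,
$$\sum_{\mathcal I}\hat\phi_i(\theta')\ge\frac ct\sum_{\mathcal I}\hat\phi_i(\theta)\ge|\mathcal I|\,\omega c .$$
Each estimated gain has error at most $2|\sin\theta'|\cdot\omega/(8\sin\theta)\le\omega/4$. The true gain is therefore at least $|\mathcal I|\omega c/2\ge cj\omega/(12\ell)$.

**Load.** Let $Y$ have columns $y_i(\theta')$ for $i\in\mathcal I$. Since $\Pi_{V'}\preceq\Pi+YY^\top$,
$$\mathrm{load}(V')\le\mathrm{load}(V)+\|M^{1/2}Y\|^2.$$
If $t\le B$, then $Y^\top MY$ is diagonal with entries at most $2t=2c$. If $t>B$, then (7) gives
$$\|M^{1/2}Y\|\le\sqrt{B/t}\,\sqrt{2t}+2\sqrt B\le\sqrt{12c}.\qquad∎$$

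### B.6 Proof of Lemma 5: Convergence of the Exchanges

There are at most $B$ rounds and polylogarithmically many guesses per round. Divide $\delta$ among the calls, and assume that the conclusion of Lemma 4 holds in each. Since $\sin\theta\le2s$ and $\omega\ge\varepsilon_{\rm o}/(k\Gamma)$, the sample bound follows.

By induction, every round starts with load at most $1+12\chi\le B$. The last round adds at most $12B$, so the final load is at most $13B$.

The value never decreases. Suppose the final shortfall $G$ exceeds $\varepsilon_{\rm o}$. Then it exceeds $\varepsilon_{\rm o}$ in every round. By Lemmas 3 and 4 and the order of the guesses, every round has a success with $j\omega\ge G/(128|\Theta|\ell)$. Its gain is at least $cG/\Gamma$, so $G$ shrinks to at most $e^{-c/\Gamma}G$.

The loop therefore ends with $\chi>(B-1)/12$. As $|\Theta|\le8\sqrt B\,\ell$, the choice (1) gives $\chi/\Gamma\ge\ell$. The final shortfall is then at most $k\Lambda e^{-\ell}\le\varepsilon_{\rm o}$, a contradiction. ∎

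### B.7 Proof of Theorem 1: Sample Complexity

Give each stage failure probability $\delta/3$. If a stage exceeds its sample budget, the learner stops and outputs an arbitrary subspace.

In both cases below we take $\beta=\eta^{-2}$, where $\eta$ depends on $B=2^{36}\ell^8$. Condition (1) then requires only that $\ell\ge8\log_2\ell$ plus a logarithm of the problem parameters. So $\ell$ can be chosen logarithmic.

**Bound (2).** Run Algorithm 1 with $\eta=\varepsilon_{\rm f}/(7\sqrt B)$. Take $M=\Pi_{\hat U}/\eta^2$, $s=1$, and any $V_0\perp\hat U$, which exists because $k+m<d$. By Lemma 2, $\mathrm{load}(V_\star)\le1$. Lemma 5 gives the variance guarantee, and
$$\|\Pi_UV\|\le\eta+\eta\sqrt{13B}\le\varepsilon_{\rm f}.$$
The costs in Lemmas 2 and 5 add up to (2).

**Bound (3).** Define $\vartheta>0$ by
$$\vartheta^2=\frac{\varepsilon_{\rm o}\Lambda}{k\Delta_\kappa}\sqrt{\frac{\mathcal C}{\mathcal W}}.$$
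If $\vartheta\ge1$, then (3) coincides with (2). Otherwise run Algorithm 1 with
$$\eta=\min\left\{\frac{\varepsilon_{\rm f}}{7\sqrt B},\ \frac{\vartheta\Delta_\kappa}{32\Lambda}\right\}.$$

Next run rank-$k$ Oja inside $\mathrm{col}(\hat U)^\perp$ on $\Pi_{\hat U}^\perp x_Rx_R^\top\Pi_{\hat U}^\perp$, with $R=16\mathcal W/(\vartheta\Delta_\kappa)$. The mean of these updates is within $2\Lambda\eta+\mathcal W/R\le\vartheta\Delta_\kappa/8$ of $\Pi_U^\perp\Sigma\Pi_U^\perp$, whose top-$k$ eigenspace is $\mathrm{col}(V_\star)$. Apply Davis–Kahan, and Lemma 1(b) with $\epsilon=\Delta_\kappa/2$, $\zeta=\vartheta/4$, $b=R$ and $v=\mathcal W$. From $\tilde O(\mathcal W/(\vartheta\Delta_\kappa)^2)$ samples, we obtain $V_0\perp\hat U$ with $\|\Pi_{V_0}-\Pi_{V_\star}\|\le\vartheta/2$.

Now take
$$M=\frac{\Pi_{\hat U}}{2\eta^2}+\frac{\Pi_{V_0}^\perp}{2\vartheta^2},\qquad s=\min\{1,3\vartheta\sqrt B\}.$$
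Then $\|M\|\le\eta^{-2}$, $\mathrm{load}(V_0)=0$ and $\mathrm{load}(V_\star)\le1$. Any $V$ of load at most $B$ has $\|\Pi_V-\Pi_{V_0}\|\le\vartheta\sqrt{2B}$, and hence $\|\Pi_V-\Pi_{V_\star}\|\le s$. Lemma 5 gives the variance guarantee, and $\|\Pi_UV\|\le\eta+\eta\sqrt{26B}\le\varepsilon_{\rm f}$.

Using $\mathcal W\le\mathcal C\Lambda^2$, the total cost is
$$\tilde O\left(\frac{\mathcal C}{\varepsilon_{\rm f}^2}+\frac{\mathcal C\Lambda^2}{\vartheta^2\Delta_\kappa^2}+\frac{k^2\vartheta^2\mathcal W}{\varepsilon_{\rm o}^2}\right).$$
Each of the last two terms equals $k\Lambda\sqrt{\mathcal C\mathcal W}/(\Delta_\kappa\varepsilon_{\rm o})$.

**Memory and time.** The matrices $M$, $T$, $J$ and all Oja updates are applied through $\hat U$, $V_0$, $V$ and the current samples. Apart from these, FSE holds a constant number of matrices with at most $2d$ rows and $O(k+m)$ columns. This is $O(d(k+m))$ memory. There are polylogarithmically many Oja calls, each with polynomially many steps. ∎

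## C Proofs of Proposition 1 and Theorem 2

### C.1 Proof of Proposition 1

Let $z,e,u$ be an orthonormal basis of $\mathbb R^3$, let $p=1/2$, and put $\Sigma=2I+zz^\top+\frac12(ez^\top+ze^\top)$. Let $\mathcal D_a$ be the uniform distribution on a solid ellipsoid with mean $(a-\frac12)e$ and second moment $\Sigma+(a-\frac12)uu^\top$. It exists because the implied covariance is positive definite.

The data are bounded, $f=g=e$ and $S=uu^\top$. The fair optimum is $z$, with value $3$. Both eigengaps are positive.

Use subscripts for coordinates, and let $\alpha=\hat f_z/\hat f_e$ and $\alpha'=\hat f_u/\hat f_e$. A unit vector $v\perp\hat f$ has $v_e=-\alpha v_z-\alpha'v_u$. When $\alpha\le1/2$,
$$\mathrm{val}(v)=2+(1-\alpha)v_z^2-\alpha'v_uv_z\le2+(1-\alpha)v_z^2+\tfrac12v_u^2+\tfrac12\alpha'^2\le3-\alpha+\tfrac12\alpha'^2 .$$
By the central limit theorem, $\sqrt n\,(\alpha-\alpha'^2/2)$ converges in law to a nondegenerate centered Gaussian. Also $\alpha\to0$ in probability. The claim follows for small $c$ and large $n_0$. ∎

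### C.2 Proof of Theorem 2

**Distributions with prescribed moments.** All data lie in the first $D=2k+m+1\le4k$ coordinates, and $I$ denotes the identity there. Put $r=\mathcal W/(C_1k)\ge1$. For $\|\mu\|\le1/2$ and $\frac32I\preceq A\preceq5I$, define
$$\mathsf P(\mu,A)=\tfrac12\mathcal N(2\mu,I)+\tfrac1{2r}\mathcal N\big(0,\ r(2A-I-4\mu\mu^\top)\big)+\big(\tfrac12-\tfrac1{2r}\big)\delta_0,$$
where $\delta_0$ is the point mass at the origin. This law has mean $\mu$ and second moment $A$. The matrix $2A-I-4\mu\mu^\top$ has spectrum in $[1,9]$, so $\|\mathbb E\|x\|^2xx^\top\|\le Crk$. For large $C_1$, the moment bounds of Assumption 1 hold.

Joint convexity of relative entropy and the formula for Gaussians give
$$\mathrm{KL}\big(\mathsf P(\mu,A)\,\|\,\mathsf P(\mu',A')\big)\le C\big(\|\mu-\mu'\|^2+\|A-A'\|_F^2/r\big).$$

Given $2I\preceq\Sigma\preceq4I$, a subspace $P$ and a vector $f$, take $p=p_{\min}$ and
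$$\mathcal D_a=\mathsf P\big((a-p)f,\ \Sigma+(a-p)\Delta_\nu\Pi_P\big).$$
This instance is centered, with covariance $\Sigma$, mean difference $f$ and $S=\Delta_\nu\Pi_P$. Between two such instances, the divergence of one labelled sample is at most
$$C\Big(p\|f-f'\|^2+\big(p\Delta_\nu^2\|\Pi_P-\Pi_{P'}\|_F^2+\|\Sigma-\Sigma'\|_F^2\big)/r\Big).$$

**Tilting the unfair subspace.** Decompose $\mathbb R^D$ orthogonally into unit vectors $e,u_1,\dots,u_m$ and two $k$-dimensional subspaces $E,E'$. Let $\varphi=f_{\max}/2$. For $h\in E$ with $\|h\|\le1$, consider two constructions.

- **Type I.** Set $\alpha=0$ and $f=\varphi u_1+g_{\min}(e+h)$.
- **Type II.** Set $\alpha=g_{\min}/\varphi\le1/2$ and $f=\varphi u_1+g_{\min}e$.

In both, $P$ spans $u_1-\alpha h,u_2,\dots,u_m$. Then $\|f\|\le f_{\max}$, and $\|g\|\ge g_{\min}$ because $e\perp P$. Moreover,
$$\mathrm{col}(U)=\mathrm{span}(e+h,\ u_1-\alpha h,\ u_2,\dots,u_m).$$

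Changing $h$ to $h'$ contributes $Cpg_{\min}^2\|h-h'\|^2$ to the divergence for Type I. For Type II, the contribution has the additional factor $\Delta_\nu^2/(rf_{\max}^2)$. Fix the type with the smaller contribution. By the definition of $\mathcal C$, the divergence per sample satisfies
$$\mathrm{KL}\le Ck\left(\frac{\|h-h'\|^2}{\mathcal C}+\frac{\|\Sigma-\Sigma'\|_F^2}{\mathcal W}\right).\tag{8}$$

If $h=tz$ with $z\in E$ a unit vector and $t\in\mathbb R$, the subspace
$$\mathcal S_h=(E\cap z^\perp)\oplus\mathrm{span}(z-te+\alpha tu_1)$$
is $k$-dimensional and exactly fair. The orthogonal complement of $\mathrm{col}(U)$ in $\mathbb R^D$ is $\mathcal S_h\oplus E'$.

We use Fano's inequality in the following form. If $K\ge8$ instances have pairwise disjoint sets of acceptable outputs, then success probability $3/4$ on each requires $N\max\mathrm{KL}\ge\frac13\log K$.

**The fairness term.** Take $\Sigma=2I+\Pi_E$. Let $h$ range over a $10\varepsilon_{\rm f}$-separated subset of the ball of radius $80\varepsilon_{\rm f}$ in $E$. By a volume comparison, there is such a set of size $8^k$.

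The subspace $\mathcal S_h$ has value at least $3k-2\|h\|^2$. Also $\kappa_k\ge3-2\|h\|^2$ and $\kappa_{k+1}\le2$, so Assumption 3 holds for small $c$.

Every $V$ has $\mathrm{val}(V)\le3k-\mathrm{tr}(\Pi_V^\perp\Pi_E)$. An acceptable output therefore satisfies
$$\mathrm{tr}(\Pi_V^\perp\Pi_E)\le\varepsilon_{\rm o}+2\|h\|^2\le\tfrac12,$$
and so $\|V^\top y\|\ge\|y\|/2$ for all $y\in E$. Fairness gives $\|V^\top(e+h)\|\le2\varepsilon_{\rm f}$. An output acceptable for both $h$ and $h'$ would force $\|h-h'\|\le8\varepsilon_{\rm f}$, which is impossible. Fano's inequality and (8) give $N\gtrsim\mathcal C/\varepsilon_{\rm f}^2$ for both classes.

**The variance term without a gap.** By Pajor (1998, Proposition 8), the rank-$k$ orthogonal projections on $\mathbb R^{2k}$ have Frobenius covering number at least $(c'/t)^{k^2}$ at radius $t\sqrt k$, for an absolute constant $c'>0$. So for some absolute $c_2>0$, there are $8^{k^2}$ subspaces $F\subset E\oplus E'$ of dimension $k$ whose projections are $c_2\sqrt k$-separated.

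Take $h=0$ and $\Sigma=2I+\tau\Pi_F$, with $\tau=9\varepsilon_{\rm o}/(c_2^2k)\le1$. Then $F$ is the fair optimum, and any $V$ falls short of it by at least $\frac\tau2\|\Pi_V-\Pi_F\|_F^2$. An acceptable output thus has $\|\Pi_V-\Pi_F\|_F<c_2\sqrt k/2$, so the acceptable sets are disjoint. By (8), $\mathrm{KL}\le C\varepsilon_{\rm o}^2/\mathcal W$. Fano's inequality gives $N\gtrsim k^2\mathcal W/\varepsilon_{\rm o}^2$.

**The variance term with a gap.** Fix a unit vector $z\in E$. Define $\rho,\tau>0$ by
$$\rho^2=\min\big\{\tfrac1{64},\ 2\varepsilon_{\rm o}\sqrt{\mathcal C/\mathcal W}\big\},\qquad\rho\tau=2\varepsilon_{\rm o}.$$
Since $\mathcal C\ge\mathcal W$, we have $\tau\le1/8$ for small $c$. Consider the two instances
$$h_\pm=\pm\rho z,\qquad\Sigma_\pm=2I+\Pi_E+ee^\top+u_1u_1^\top\mp\tau(ez^\top+ze^\top).$$
Both have $\kappa_k\ge3-\tau$ and $\kappa_{k+1}\le2$, so Assumption 3 holds.

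Under $\Sigma_\pm$, the fair subspace $\mathcal S_{h_\pm}$ has value
$$3k+\frac{2\rho\tau}{1+(1+\alpha^2)\rho^2}\ge3k+2\varepsilon_{\rm o}.$$
On the other hand, $\Sigma_++\Sigma_-\preceq6I$, so the two values of any single $V$ sum to at most $6k$. No output is acceptable for both instances.

The two laws of the sample must therefore have total variation distance at least $1/2$. Pinsker's inequality gives $N\cdot\mathrm{KL}\ge1/2$. The choice of $\rho$ ensures $\rho^2/\mathcal C\le\tau^2/\mathcal W$, so (8) gives $\mathrm{KL}\le Ck\tau^2/\mathcal W$. Hence
$$N\gtrsim\frac{\mathcal W\rho^2}{k\,\varepsilon_{\rm o}^2}\gtrsim\frac1k\min\left\{\frac{\mathcal W}{\varepsilon_{\rm o}^2},\frac{\sqrt{\mathcal C\mathcal W}}{\varepsilon_{\rm o}}\right\}.$$
Combining each variance bound with the fairness bound proves the theorem. ∎
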